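# Polynomial rates for threshold estimation with a mismeasured covariate and ordinary smooth noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the threshold at which a regression function leaves an unknown baseline with a cusp of order $k\ge1$, when the covariate is observed with an independent additive error. Neither error distribution is known, and there are no auxiliary data. The measurement error has vanishing first and third moments and a finite sixth moment; it may be Gaussian. The response noise has a bounded density, and the modulus of its characteristic function is at least a multiple of $(1+|t|)^{-\beta}$. We also require that the baseline outweigh the singular part of the distribution of the effects above it.

For $k<4$, an explicit estimator that uses neither $k$ nor $\beta$ converges at the rate $n^{-1/(4+k(2\beta-1))}$, which is minimax for $\beta>1$. Under two further conditions on the errors, it yields asymptotically exact confidence intervals. For $k\ge4$, a non-adaptive estimator attains the same rate up to a logarithm, under stronger conditions. The regression function itself admits no polynomial minimax rate in this model. Neither does the threshold if both errors are Gaussian.

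**AMS 2000 subject classifications:** Primary 62G20, 62G05; secondary 62G15.

**Keywords and phrases:** Adaptive estimation, baseline value, change-point, deconvolution, errors in variables, minimax rate.

## 1. Introduction

Suppose that we observe $n$ independent copies of $(Y,W)$, where
$$Y=\tau+V+\epsilon,\qquad W=X+U,\qquad V=S\,(X-d_0)_+^k. \tag{1.1}$$
Here $X\in[0,1]$ is an unobserved exposure, $V$ is its effect, and $S>0$ is a sensitivity that may depend on $X$ and vary between subjects. The pair $(X,S)$, the noise $\epsilon$ and the measurement error $U$ are independent. The regression function $\mu(x)=E(Y\mid X=x)$ equals $\tau$ up to $d_0$ and exceeds $\tau$ afterwards. No monotonicity or smoothness is imposed on it. Our aim is inference on the threshold $d_0$.

Mallik, Banerjee and Sen (2013) studied the case where $U=0$ and $S$ is a function of $X$. For known $k$, their $p$-value procedure attains the rate $n^{-1/(2k+1)}$ and gives confidence intervals (CI's). They asked about adaptation to $k$ and about minimaxity, and noted links with change-points in deconvolution. Later work with an exactly observed covariate includes Vogt and Dette (2015) and Hušková, Neumeyer and Selk (2026).

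In the environmental applications that motivate the problem, exposures are seldom known exactly. A Gaussian $U$ removes the flat stretch from $E(Y\mid W)$ altogether, and such masking of thresholds is a standing concern in risk assessment (Crump, 2005). The obvious remedy is to estimate $\mu$ by deconvolution, but the optimal rates are then logarithmic (Fan and Truong, 1993).

We show that the threshold can be far easier to estimate than the function that defines it. Suppose that the characteristic function of $\epsilon$ has no zeros and decays no faster than $|t|^{-\beta}$, and put
$$r_n=n^{-1/(4+k(2\beta-1))}.$$
Under the assumptions of Section 2.2, which include $EU=EU^3=0$, we prove the following.

- For $k<4$, one estimator attains $r_n$ without knowing $\tau$, $k$, $\beta$ or the distribution of $X$, $S$, $U$ or $\epsilon$ (Theorem 1). For a kink and Laplace noise, the rate is $n^{-1/7}$.
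- For $k<4$, and under two further conditions on the errors, it yields asymptotically exact CI's. Their length exceeds $r_n$ by an arbitrarily slowly growing factor (Theorem 2).
- For $\beta>1$, the rate $r_n$ cannot be improved, even with both error distributions known. If both errors are Gaussian, no polynomial rate is possible (Theorem 3).
- Over the same class of models, $\mu$ cannot be estimated at any polynomial rate (Proposition 1). So Theorem 1 cannot be obtained from an error bound for an estimate of $\mu$.
- For every $k\geq 1$, a non-adaptive estimator attains $r_n$ up to a logarithm, under stronger conditions on the errors (Theorem 4).

Our starting point is the remark of Mallik, Banerjee and Sen that $d_0=\mu^{-1}(\tau)$ for monotone $\mu$. Without monotonicity, it remains true that subjects with a small positive effect have exposures near $d_0$. We therefore localize in the response, and never deconvolve $U$. The flat stretch puts an atom at the lower end of the distribution of $V$, and this atom lets us localize without knowing the distribution of $\epsilon$.

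Section 2 gives the procedure and the assumptions. Section 3 contains the rate, the limit distribution and the lower bounds. Section 4 treats $k\ge4$, and Section 5 lists what remains open. The longer proofs are in the Appendix.

## 2. The method

For a finite measure or integrable function $\lambda$, write $\hat\lambda(t)=\int e^{itv}\lambda(dv)$, and let $\|\lambda\|$ be its total variation norm. Let $f$ be the density of $\epsilon$, $\sigma^2=EU^2$ and $p=P(X\le d_0)$. With $T=(W,W^2,W^3)$ and $EU=EU^3=0$, set
$$\Gamma(x)=E(T\mid X=x)=(x,\ x^2+\sigma^2,\ x^3+3\sigma^2x),$$
$$a=E(T\mid X\le d_0),\qquad b=\Gamma(d_0)-a.$$

**Removing the noise.** Let $\varphi(t)=Ee^{itY}$ and $A(t)=ETe^{itY}$. On $(0,\infty)$, define
$$\rho_0(dv)=P(V\in dv),\qquad \rho(dv)=E[(\Gamma(X)-a)1(V\in dv)].$$
By independence,
$$\varphi=e^{it\tau}\hat f\,(p+\hat\rho_0),\qquad A-a\varphi=e^{it\tau}\hat f\,\hat\rho. \tag{2.1}$$
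So $R=A/\varphi$ does not involve $f$ or $\tau$. We will see that its behavior at high frequencies reveals $a$ and the direction of $b$.

Let $\psi$ be an even, strictly positive Schwartz function with $\hat\psi$ supported in $[-1,1]$. For example, take the Fourier transform of an even smooth bump on $[-1/2,1/2]$, square it, and convolve the result with a centered normal density. Put $v_0^2=\int v^2\psi/\int\psi$ and
$$K_0(v)=(1-v^2/v_0^2)\,\psi(v)/\psi(0),\qquad K_1(v)=-K_0(v+v_0).$$
Then $K_0(0)=1$, $K_1(0)=0$ and $K_1>0$ on $(0,\infty)$. Moreover $K_j(v)=\int e^{itv}\omega_j(t)\,dt$, where $\omega_j$ is smooth, supported in $[-1,1]$, and $O(t^2)$ at the origin.

Fix any sequence $\ell_n\uparrow\infty$ with $\ell_n\le\log n$, and let $I_h=\{t:\ell_n\le|t|\le1/h\}$. With $\varphi_n,A_n$ the empirical versions of $\varphi,A$, define the real vectors
$$a_n(h)=\int_{I_h}h\omega_0(ht)\frac{A_n(t)}{\varphi_n(t)}\,dt,\qquad b_n(h)=\int_{I_h}h\omega_1(ht)\frac{A_n(t)}{\varphi_n(t)}\,dt.$$

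**Locating the threshold.** The vector $\Gamma(d_0)$ lies on the line through $a$ with direction $b$, and it is the moment vector of a variable with third cumulant zero. At the point of this line with first coordinate $x$, the third cumulant is
$$Q_{a,b}(x)=2x^3-3x\Big\{a_2+(x-a_1)\frac{b_2}{b_1}\Big\}+a_3+(x-a_1)\frac{b_3}{b_1}.$$
Let $\Psi(a,b)$ be the largest real root of this cubic. It is unchanged when $b$ is multiplied by a nonzero scalar. Put
$$\hat d_n(h)=\Psi(a_n(h),b_n(h)).$$

**Choosing the bandwidth.** The first coordinate $b_{n,1}(h)$ has the same order as our bound on the bias of $\hat d_n(h)$. We can therefore compare bias and noise directly. Let $\mathcal H_n$ be the set of powers of $1/2$ in $[1/n,\ell_n^{-3}]$, and let $\eta_n(h)=\sqrt n\min_{I_h}|\varphi_n|$. Call $h$ *accepted* if
$$\eta_n(h)\ge\log n\quad\text{and}\quad b_{n,1}(h)^2\ge\sqrt h/\eta_n(h).$$
Let $\hat h_n$ be the smallest element of $\mathcal H_n$ that is accepted together with all larger elements. Our estimator is $\hat d_n=\hat d_n(\hat h_n)$. Any estimate that is undefined is set to $1/2$.

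### 2.1. Variants

If $U$ is skewed but $\sigma^2$ is known, take $T=(W,W^2)$ and replace the cubic by $x^2+\sigma^2-a_2-(x-a_1)b_2/b_1$. The right side of (3.1) below becomes $y^2+(M_2/M_1)y$, and the proof of Theorem 1 is otherwise unchanged.

### 2.2. Basic assumptions

For real $k\ge1$, $\beta\ge1$ and a constant $C_0$, let $\mathcal P=\mathcal P(k,\beta,C_0)$ be the class of models (1.1) that satisfy the following.

1. The density of $X$ lies between $1/C_0$ and $C_0$ on $[0,1]$, $d_0\in[1/C_0,1-1/C_0]$, and $E(S+S^{-3}\mid X)\le C_0$.
2. There is a real integrable function $g$, vanishing on $(-\infty,0)$, with $|\hat g(t)|\le C_0(1+|t|)^{-3}$ and $\|\rho_0-g\|\le p-1/C_0$.
3. $EU=EU^3=0$ and $EU^6\le C_0$.
4. $E\epsilon=0$, $|\tau|+E|\epsilon|\le C_0$, $f\le C_0$, and $|\hat f(t)|\ge(1+|t|)^{-\beta}/C_0$.

A fixed model satisfies Assumption 2 for some $C_0$ whenever the singular part of $\rho_0$ has mass less than $p$. To see this, approximate the absolutely continuous part in $L^1$ by some $g\in C_c^\infty(0,\infty)$. In particular, it suffices that $\rho_0$ have a density, or that $p>1/2$.

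Assumption 4 covers Laplace noise ($\beta=2$), centered gamma noise with shape $\beta\geq 1$, and centered normal noise mixed with any positive fraction of centered Laplace noise.

The constants in $\lesssim$, $\asymp$, $O$ and $O_p$ depend only on $k,\beta,C_0$ and $\psi$, unless a particular model or error distribution has been fixed. We take $n$ large and write $r=h^{1/k}$ throughout.

**Comparison with existing approaches.** Küchenhoff and Carroll (1997) treat thresholds under measurement error when the regression function is parametric. Kang et al. (2015) consider a jump in a nonparametric regression function. Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006) obtain polynomial rates for change-points blurred by a known kernel whose Fourier transform decays polynomially, which excludes Gaussian blur.

For errors-in-variables regression without auxiliary data, Schennach and Hu (2013) and Gassiat, Le Corff and Lehéricy (2022) prove identifiability. The rates in the latter paper are logarithmic, as are those for support estimation in Capitao-Miniconi, Gassiat and Lehéricy (2023).

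Several of our tools have a history. Ratios of Fourier transforms are used to cancel an unknown error in Li and Vuong (1998). The expansion around an atom in Lemma 2 is related to decompounding (Buchmann and Grübel, 2003). Higher cumulants entered errors-in-variables problems with Geary (1942), and Florens, Simar and Van Keilegom (2020) use vanishing odd cumulants to estimate a boundary.

## 3. Main results

### 3.1. Rate of convergence

We first check that the largest root is the correct one.

**Lemma 1.** *For every model in $\mathcal P$, $\Psi(a,b)=d_0$. On a ball of fixed radius around $(a,b)$, the map $\Psi$ has bounded derivatives of the first two orders. Moreover, $\partial\Psi/\partial b_3\ne0$ at $(a,b)$.*

*Proof.* Let $M_j=E[(d_0-X)^j\mid X\le d_0]$, so that $M_j\asymp1$. Then
$$b=\big(M_1,\ \ 2d_0M_1-M_2,\ \ 3(d_0^2+\sigma^2)M_1-3d_0M_2+M_3\big).$$
The point of the line with first coordinate $d_0+y$ is $\Gamma(d_0)+yb/M_1$. Substitution gives
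$$Q_{a,b}(d_0+y)=2y^3+3\frac{M_2}{M_1}y^2+\frac{M_3}{M_1}y. \tag{3.1}$$
For a fixed $c>0$, the derivative is at least $c(1+y^2)$ on $y\ge-c$. After a small change of $(a,b)$, the cubic is therefore still increasing on this half-line, and has its largest root there. The implicit function theorem gives the smoothness, and $\partial\Psi/\partial b_3=-M_1/M_3$. □

Next we bound the bias. Put $\kappa=\rho_0-g$ and $R^\circ=a+\hat\rho/(p+\hat\kappa)$. Since $|p+\hat\kappa|\ge1/C_0$, (2.1) gives
$$|A-R^\circ\varphi|\lesssim|\hat f\hat g|\ \text{ for all }t,\qquad |\varphi|\gtrsim|\hat f|\ \text{ for }|t|\ge\ell_n. \tag{3.2}$$
In particular, $R$ is bounded on $|t|\ge\ell_n$.

**Lemma 2.** *The functions $R^\circ$ and $1/(p+\hat\kappa)$ are Fourier transforms of measures with total variation $O(1)$. For small $h$, we have $m_h:=EK_1(V/h)/p\asymp r$ and*
$$\int h\omega_0(ht)R^\circ(t)\,dt=a+O(r),\qquad \int h\omega_1(ht)R^\circ(t)\,dt=m_hb+O(r^2). \tag{3.3}$$
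*For $h\le\ell_n^{-3}$, (3.3) also holds with $R$ in place of $R^\circ$ and the integrals taken over $I_h$.*

*Proof.* By Markov's inequality, $P(V\le v\mid X=d_0+u)\le\min(1,C_0v^3u^{-3k})$ for $u>0$. Integrating over $u$ gives, for all $v>0$,
$$\rho_0([0,v])\lesssim v^{1/k},\qquad E[(X-d_0)_+1(V\le v)]\lesssim v^{2/k}. \tag{3.4}$$
The first bound also holds for $|\rho|$. It holds for $|\kappa|$ too, because $g$ is bounded and integrable.

Let $\pi=\sum_{l\ge1}(-\kappa/p)^{*l}$. The series converges in total variation, and $1/(p+\hat\kappa)=(1+\hat\pi)/p$. Hence $R^\circ$ is the Fourier transform of
$$a\delta_0+\rho/p+(\rho*\pi)/p. \tag{3.5}$$
All these measures live on $[0,\infty)$, so
$$|\pi|([0,v])\le\sum_{l\ge1}\{|\kappa|([0,v])/p\}^l\lesssim v^{1/k},\qquad |\rho*\pi|([0,v])\lesssim v^{2/k}.$$

If a measure $\lambda$ on $[0,\infty)$ satisfies $|\lambda|([0,v])\lesssim v^\alpha$ for all $v>0$, the rapid decay of $K_j$ gives $\int|K_j(v/h)|\,d|\lambda|\lesssim h^\alpha$. The left sides of (3.3) are the integrals of $K_0(v/h)$ and $K_1(v/h)$ against (3.5). This proves the first relation and $m_h\lesssim r$. The second relation follows because, by (3.4),
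$$\int K_1(v/h)\,\rho(dv)-pm_hb=E[K_1(V/h)\{\Gamma(X)-\Gamma(d_0)\}]=O(r^2).$$

Given $X-d_0\in[r/2,r]$, the ratio $V/h$ lies in a fixed compact subset of $(0,\infty)$ with probability at least $1/2$. Hence $m_h\gtrsim r$.

Finally, omitting $|t|<\ell_n$ changes the integrals by $O((h\ell_n)^3)=O(h^2)$. By (3.2), replacing $R^\circ$ by $R$ on $I_h$ changes them by $O(h^2\int|t\hat g(t)|\,dt)=O(h^2)$. Both terms are $O(r^2)$. □

For the stochastic error, put
$$\eta=\eta(h)=\sqrt n\min_{I_h}|\varphi|,\qquad \xi=\xi(h)=\sqrt h/\eta.$$
By (3.2),
$$\eta\gtrsim\sqrt n\,h^\beta,\qquad \xi\lesssim n^{-1/2}h^{1/2-\beta}. \tag{3.6}$$
Call $h\in[1/n,\ell_n^{-3}]$ *usable* if $\eta\ge\frac12\log n$. Define
$$\Omega_n=\Big\{\sup_{|t|\le n}|\varphi_n-\varphi|\le\frac{\log n}{4\sqrt n}\Big\},\qquad Z_i(t)=\frac{(T_i-R(t))e^{itY_i}}{\varphi(t)}.$$

**Lemma 3.** *We have $P(\Omega_n)\to1$ uniformly over $\mathcal P$. For usable $h$ and $j=0,1$, there are random vectors $\Delta_j$ such that, on $\Omega_n$,*
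$$\int_{I_h}h\omega_j(ht)\Big(\frac{A_n}{\varphi_n}-R\Big)dt=L_j+\Delta_j,\qquad L_j=\frac1n\sum_{i=1}^n\int_{I_h}h\omega_j(ht)Z_i(t)\,dt.$$
*Moreover, $EL_j=0$, $E|L_j|^2\lesssim\xi^2$ and $E|\Delta_j|^2\lesssim\xi^2/\eta^2$.*

The proof is in Section A.1. Bounding the remainder at each frequency separately would give only the order $\eta^{-2}$. The lemma gains a factor $\sqrt h$ over this, which is needed for $k>2$.

**Theorem 1.** *For all $k\ge1$, $\beta\ge1$ and $C_0$, uniformly over $\mathcal P(k,\beta,C_0)$,*
$$\hat d_n-d_0=O_p\Big(\max\big\{r_n,\ (\log n/\sqrt n)^{1/(\beta k)}\big\}\Big).$$
*In particular, $\hat d_n-d_0=O_p(r_n)$ when $k<4$.*

*Proof.* Let $h_n$ be the $k$-th power of the stated maximum. For usable $h$, put $e(h)=\sum_j(|L_j|+|\Delta_j|)$. Then $Ee(h)^2\lesssim\xi^2$, and on $\Omega_n$,
$$|a_n(h)-a|\lesssim r+e(h),\qquad |b_n(h)-m_hb|\lesssim r^2+e(h). \tag{3.7}$$
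On $\Omega_n$ we also have $|\eta_n-\eta|\le\frac14\log n$ for all $h\in\mathcal H_n$.

*The bandwidth is not too large.* Consider $h\in\mathcal H_n$ with $h\ge B_1h_n$, where $B_1$ is a large constant. By (3.6), $\eta\ge2\log n$ and $\xi\lesssim B_1^{-1/2}r^2$. For any fixed $c>0$, summing over these $h$ gives
$$\sum_hP(e(h)>cr)\lesssim\sum_h\xi^2/r^2\lesssim\sum_hr^2\to0.$$
So, with probability tending to one, all of them satisfy $b_{n,1}(h)\gtrsim r$ and $\sqrt h/\eta_n\le2\xi$. For $B_1$ large enough they are all accepted, and $\hat h_n\le2B_1h_n$.

*The bandwidth is not too small.* Call $h$ *regular* if it is usable and $\xi\le B_2r^2$. Consider the largest $h\in\mathcal H_n$ that is not regular, if there is one. This $h$ is nonrandom. If it is not usable, it is rejected on $\Omega_n$. Otherwise, its acceptance on $\Omega_n$ implies
$$\tfrac23\xi\le b_{n,1}(h)^2\le C\{r^2+e(h)^2\}\le C\xi/B_2+Ce(h)^2.$$
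With $B_2=3C$, this has probability $O(\xi)=O(1/\log n)$. Hence $\hat h_n$ is regular with probability tending to one.

*Conclusion.* Summing over the regular $h\le2B_1h_n$ in $\mathcal H_n$,
$$E\sum_h\{r+e(h)/r\}\lesssim\sum_hr\lesssim h_n^{1/k}.$$
By (3.7), the pair $(a_n(\hat h_n),\,b_n(\hat h_n)/m_{\hat h_n})$ is within $O_p(h_n^{1/k})$ of $(a,b)$. Lemma 1 completes the proof. □

### 3.2. Asymptotic distribution

Assumption 4 limits how smooth $f$ can be. The next condition limits how rough it can be.

**(S$_\beta$)** The density $f$ is positive, and there are an integer $\nu\geq 1$ and a constant $C$ such that
$$\int\frac{\{\int f(y-hz)\Lambda(dz)\}^2}{f(y)}\,dy\le C\|\Lambda\|^2h^{2\beta-1}$$
for all $0<h\le1$ and all signed measures $\Lambda$ on $[0,1]$ that annihilate polynomials of degree less than $\nu$.

**Lemma 4.** *For $\beta>1$, the symmetric gamma density $f_\beta$, defined by $\hat f_\beta(t)=(1+t^2)^{-\beta/2}$, satisfies (S$_\beta$). Normal, logistic and Student densities satisfy (S$_\beta$) for every $\beta$.*

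*Proof.* Take $\nu>\beta$. By Taylor's theorem, the inner integral is at most $\|\Lambda\|h^\nu\sup_{0\le u\le1}|f^{(\nu)}(y-u)|$ in absolute value. For the last three families, the square of this supremum divided by $f(y)$ is integrable.

The density $f_\beta$ is a power of $|y|$ times a modified Bessel function, and the supremum is $O(f_\beta(y))$ for $|y|\ge2$. On $[-2,2]$, $f_\beta$ is bounded below. By Plancherel's theorem, this range contributes at most a multiple of
$$\|\Lambda\|^2\int\min(1,|ht|^{2\nu})(1+t^2)^{-\beta}\,dt\lesssim\|\Lambda\|^2h^{2\beta-1}.\qquad\square$$

To avoid estimating a variance, we use a Student interval over blocks, as in Ibragimov and Müller (2010). Fix $q\ge2$ and form $q+1$ disjoint blocks of size $N=\lfloor n/(q+1)\rfloor$. Compute $\hat h_N$ from the first block, and $\hat d_N(\hat h_N/\ell_N)$ from each of the others. Let $\bar d$ and $\hat s$ be the mean and sample standard deviation of these $q$ estimates.

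**Theorem 2.** *Fix a model in $\mathcal P$ with $k<4$. Suppose that $f$ satisfies (S$_\beta$) and that the support of $U$ has at least four points. For every nonrandom $h\asymp r_n^k/\ell_n$, there is a sequence $s_n\asymp r_n\ell_n^{\beta-1/2+1/k}$ with*
$$(\hat d_n(h)-d_0)/s_n\xrightarrow{d}N(0,1).$$
*The interval $\bar d\pm t_{q-1,1-\alpha/2}\,\hat s/\sqrt q$ covers $d_0$ with probability tending to $1-\alpha$, and has length $O_p(r_n\ell_n^{\beta+1/2})$.*

Here $t_{q-1,1-\alpha/2}$ is the Student quantile. The interval uses neither $k$ nor $\beta$. The proof is in Section A.2.

### 3.3. Minimaxity

**Theorem 3.** *Let $k\ge1$, $\tau=0$ and $U\sim N(0,\sigma^2)$ with $\sigma>0$, and let $f$ satisfy (S$_\beta$). If $C_0$ is large enough, depending only on $k$ and $\sigma$, then for some $c>0$ and all large $n$,*
$$\inf_{\tilde d}\ \sup\ P(|\tilde d-d_0|\ge cr_n)\ge\tfrac14.$$
*The infimum is over all estimators. The supremum is over models with these error distributions that satisfy Assumptions 1–3, have a continuous design density, and have $V$ equal to a continuous nondecreasing function of $X$.*

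The proof is in Section A.3. Taking $f=f_\beta$ shows that $r_n$ is the minimax rate over $\mathcal P$ for $k<4$, $\beta>1$ and large $C_0$. Taking $f$ normal, logistic or Student shows that no polynomial rate is possible with such noise.

The next result separates the threshold from the regression function.

**Proposition 1.** *Let $U$ be as in Theorem 3 and let $f$ be any density with mean zero. Fix $c>0$ and an integer $s\ge1$. Consider the model with $\tau=0$, $d_0=3/4$, and independent $X\sim\mathrm{Unif}[0,1]$ and $S\sim\mathrm{Unif}[1,2]$. For large $n$, there is a second model, differing only in the conditional distribution of $S\in[1,2]$ given $X$, such that:*

*(i) the two regression functions are nondecreasing, and their difference tends to zero in $C^s[0,1]$;*

*(ii) they differ by $n^{-c}$ at $x=7/8$;*

*(iii) the total variation distance between the distributions of the two samples tends to zero.*

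*Proof.* The density of $(X,V)$ is at least one on a rectangle around $(7/8,\ \frac32\,8^{-k})$, inside the region where $1<S<2$. Add to it
$$n^{-c}\chi_1(x)\cos\{\lambda_n(x-7/8)\}\chi_2(v),\qquad \lambda_n=n^{c/(2s)}.$$
Here $\chi_1,\chi_2$ are smooth, their product is supported in the rectangle, $\chi_1(7/8)=1$, $\int\chi_2=0$ and $\int v\chi_2=1$. The distribution of $X$ is unchanged, and (i) and (ii) hold.

Repeated integration by parts shows that the convolution of $\chi_1(x)\cos\{\lambda_n(x-7/8)\}$ with a normal density has $L^1$ norm $O(\lambda_n^{-j})$ for every $j$. So the two densities of $(Y,W)$ are at $L^1$ distance $o(1/n)$, which gives (iii). □

Both models belong to $\mathcal P$ if $f$ satisfies Assumption 4 and $C_0$ is large. Since $c$ is arbitrary, $\mu(7/8)$ admits no polynomial minimax rate over $\mathcal P$.

## 4. The case $k\ge4$

When $k\ge4$, the optimal bandwidth involves frequencies at which $\varphi$ is no larger than its sampling error. We can then no longer divide by $\varphi_n$, but a minimum distance estimator still works. Let $\mathcal P^\circ\subset\mathcal P$ consist of the models with
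$$Ee^{|U|/C_0}\le C_0,\qquad |\hat f(t)|+(1+|t|)|\hat f'(t)|\le C_0(1+|t|)^{-\beta}.$$

**Theorem 4.** *For all $k\ge1$ and $\beta\ge1$, there is an estimator $\tilde d_n$, depending on $k,\beta,C_0$, such that uniformly over $\mathcal P^\circ$,*
$$\tilde d_n-d_0=O_p\big((\log n/n)^{1/(4+k(2\beta-1))}\big).$$

The proof is in Section A.4. For large $C_0$, the models of Theorem 3 with $f=f_\beta$ belong to $\mathcal P^\circ$. Hence $1/(4+k(2\beta-1))$ is the minimax exponent over $\mathcal P^\circ$ for every $k\ge1$ and $\beta>1$.

## 5. Conclusion

Under our assumptions, Gaussian measurement error rules out polynomial rates for the regression function but not for its threshold. Three questions are left open.

**Cusps of high order.** For $k\ge4$, the bound in Theorem 1 does not match the lower bound. The estimator of Theorem 4 closes the gap up to a logarithm, but it is not adaptive, and we give no algorithm for it.

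**Skewed measurement error.** We need either $EU^3=0$ or a known variance. We do not know the minimax rate when $EU=0$ is the only known moment.

**Finite samples.** The results are asymptotic, and the coverage in Theorem 2 is for a fixed model. The cut-offs in the bandwidth rule were chosen for the proofs and have not been calibrated by simulation.

## Appendix A

Since $f\le C_0$, Plancherel's theorem gives
$$E\Big|\int u(t)e^{\pm itY_i}\,dt\Big|^2\le2\pi C_0\,E\int|u(t)|^2\,dt \tag{A.1}$$
for every compactly supported random function $u$ such that $(u,V_i)$ is independent of $\epsilon_i$.

### A.1. Proof of Lemma 3

The function $\varphi_n-\varphi$ has Lipschitz constant at most $n^{-1}\sum|Y_i|+E|Y|=O_p(1)$. Hoeffding's inequality on a grid of mesh $1/n$ therefore gives $P(\Omega_n)\to1$. The claims about $L_j$ follow from $EZ_i=0$ and (A.1).

Let $D_i(t)=e^{itY_i}/\varphi(t)$, and let $Z$ and $D$ be the averages of the $Z_i$ and the $D_i$. Then $A_n/\varphi_n-R=Z/D$. On $\Omega_n$, we have $|D-1|\le1/2$ throughout $I_h$. Choose a smooth, compactly supported $G:\mathbb C\to\mathbb C$ with $G(z)=1/z-1$ for $|z-1|\le1/2$, and define
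$$\Delta=\Delta_j=\int_{I_h}h\omega_j(ht)\,Z\,G(D)\,dt.$$
This gives the stated decomposition.

Put $Z^{(i)}=Z-Z_i/n$ and $D^{(i)}=D-D_i/n$, and let $\Delta^{(i)}$ be the same integral formed from them. Since $|G(z)|\lesssim|z-1|$, on $I_h$ we have
$$|D_i|\le\frac{\sqrt n}\eta,\qquad |Z_i|\lesssim(1+|T_i|)\frac{\sqrt n}\eta,\qquad E|Z^{(i)}|^2+E|G(D^{(i)})|^2\lesssim\eta^{-2}.$$
With $\partial$ and $\bar\partial$ the derivatives in $z$ and $\bar z$, Taylor's theorem gives
$$G(D)=G(D^{(i)})+\frac{\partial G(D^{(i)})D_i+\bar\partial G(D^{(i)})\overline{D_i}}n+O\Big(\frac1{n\eta^2}\Big). \tag{A.2}$$

*Variance.* By (A.2), $ZG(D)-Z^{(i)}G(D^{(i)})$ equals
$$\frac{Z_iG(D^{(i)})+Z^{(i)}\{\partial G(D^{(i)})D_i+\bar\partial G(D^{(i)})\overline{D_i}\}}n+O\Big(\frac{1+|T_i|+|Z^{(i)}|}{n\eta^2}\Big).$$
Integrate against $h\omega_j(ht)$. By (A.1), the first term has second moment $O(h/(n\eta^4))$. By Minkowski's inequality, the second has second moment $O(1/(n^2\eta^4))$, which is no larger because $h\ge1/n$.

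The Efron–Stein inequality states that $E|\Delta-E\Delta|^2\le\sum_iE|\Delta-\Delta^{(i)}|^2$ whenever $\Delta^{(i)}$ does not depend on observation $i$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Hence $E|\Delta-E\Delta|^2\lesssim h/\eta^4$.

*Mean.* By symmetry, (A.2) and $EZ_1=0$,
$$E[ZG(D)]=\frac{E[Z_1D_1]\,E\partial G(D^{(1)})+E[Z_1\overline{D_1}]\,E\bar\partial G(D^{(1)})}n+O\Big(\frac1{\sqrt n\,\eta^3}\Big).$$
The product $Z_1D_1$ depends on $\epsilon_1$ only through the factor $e^{2it\epsilon_1}$, so $|E[Z_1D_1]|\lesssim n|\hat f(2t)|/\eta^2$.

Also $|E[Z_1\overline{D_1}]|\lesssim n/\eta^2$. Since $\bar\partial G$ vanishes on $|z-1|<1/2$, Hoeffding's inequality gives $|E\bar\partial G(D^{(1)})|\lesssim e^{-c\eta^2}\lesssim1/n$.

Finally, $\|\hat f\|_2^2\le2\pi C_0$, so $\int h|\omega_j(ht)\hat f(2t)|\,dt\lesssim\sqrt h$ by the Cauchy–Schwarz inequality. Altogether $|E\Delta|\lesssim\sqrt h/\eta^2$, and therefore $E|\Delta|^2\lesssim h/\eta^4=\xi^2/\eta^2$. □

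### A.2. Proof of Theorem 2

*A lower bound on the variance.* For $h\le\ell_n^{-3}$, consider the real function
$$\tilde K(y)=\int_{I_h}h\omega_1(ht)\frac{e^{ity}}{\varphi(t)}\,dt.$$
Then $E\tilde K(Y+hz)=K_1(z)+O(h^2)$. The function $K_1$ is entire and is not a polynomial. So some $\Lambda$ as in (S$_\beta$) has $\int K_1\,d\Lambda=1$. By the Cauchy–Schwarz inequality,
$$1+o(1)=E\int\tilde K(\tau+V+y)\Big\{\int f(y-hz)\Lambda(dz)\Big\}dy\lesssim\{E\tilde K(Y)^2\}^{1/2}h^{\beta-1/2}.$$
Together with (A.1) and (3.6), this gives
$$h^{1-2\beta}\lesssim E\tilde K(Y)^2\lesssim n\xi^2\lesssim h^{1-2\beta}. \tag{A.3}$$

Let $\gamma=\nabla_b\Psi(a,b)$. Then $\gamma\cdot L_1$ is the average of $n$ copies of the centered variable
$$\zeta=(\gamma\cdot T)\tilde K(Y)-\tilde K_R(Y),$$
where $\tilde K_R$ is defined like $\tilde K$, with the extra factor $\gamma\cdot R(t)$ in the integrand.

Given $(X,V,\epsilon)$, the variable $\gamma\cdot T$ is a cubic in $U$ with leading coefficient $\gamma_3\ne0$. Since $U$ has at least four support points, $U^3$ is at positive $L^2$ distance from the quadratics in $U$. So the conditional variance of $\gamma\cdot T$ is bounded below. By (A.1) and (A.3), $\operatorname{Var}\zeta\asymp h^{1-2\beta}$.

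*Normality.* Now let $h\asymp r_n^k/\ell_n$. Since $k<4$, both $\eta$ and $nh$ grow at least like a power of $n$. We have $|\zeta|\lesssim(1+|T|)K^*(Y)$ with $K^*=|\tilde K|+|\tilde K_R|$. Here $\sup K^*\lesssim h^{-\beta}$ and $E[K^*(Y)^2\mid X,V,U]\lesssim h^{1-2\beta}$. Thus, for each $\delta>0$,
$$\frac{E[\zeta^2\,1(\zeta^2>\delta n\operatorname{Var}\zeta)]}{\operatorname{Var}\zeta}\lesssim E\big[(1+|T|)^2\,1\{(1+|T|)^2>c\delta nh\}\big]\to0.$$
This is Lindeberg's condition. Put $s_n=(\operatorname{Var}\zeta/n)^{1/2}/m_h$, so that $s_n\asymp\xi/r\asymp r_n\ell_n^{\beta-1/2+1/k}$. Lemmas 1–3 give
$$\hat d_n(h)-d_0=\frac{\gamma\cdot L_1}{m_h}+O_p\Big(r+\xi+\frac{s_n}\eta+s_n^2\Big).$$
The remainder is $o_p(s_n)$, which proves the first claim.

*The interval.* By (A.3), every regular bandwidth for sample size $N$ is at least a multiple of $r_N^k$. The proof of Theorem 1 therefore shows that $cr_N^k\le\hat h_N\le Cr_N^k$ with probability tending to one. The normal limit holds along every sequence of values of $\hat h_N$ in this range, and hence uniformly over the range. Given the first block, the $q$ estimates are independent and identically distributed. The continuous mapping theorem gives the Student limit, and $\hat s=O_p(r_n\ell_n^{\beta+1/2})$. □

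### A.3. Proof of Theorem 3

We move the exposures near the threshold and leave the responses untouched.

*The displacement.* Let $\vartheta(u)=u_+^k(1+e^{-u})/2$. This function is nondecreasing and maps $[-1,1]$ into $[0,1]$. Fix an integer $J\ge2+k(2\beta-1)$, and take $\nu$ from (S$_\beta$). We claim that some $\chi\in C_c^\infty(-1,1)$ satisfies $\chi(0)>0$, $|\chi'|\le1/2$ and
$$\int\{(u+\chi(u))^j-u^j\}\,\vartheta(u)^l\,du=0,\qquad1\le j\le J,\quad0\le l<\nu. \tag{A.4}$$

The functions $u^{j-1}\vartheta(u)^l$ are linearly independent on $(0,1)$. Indeed, a linear relation between them continues analytically to $\mathbb C\setminus(-\infty,0]$. Along $u=i-t$ with $t\to\infty$, the terms with the largest $l$ dominate exponentially, so their coefficients must vanish.

Hence the derivative at $\chi=0$ of the left sides of (A.4) is invertible on some $J\nu$-dimensional subspace of $C_c^\infty(0,1)$. Fix $\chi_0\in C_c^\infty(-1,1)$ with $\chi_0(0)=1$. For small $\theta>0$, the implicit function theorem gives an element of this subspace, of size $O(\theta)$, whose sum with $\theta\chi_0$ satisfies (A.4). This proves the claim.

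*The two models.* Let $d=3/4$, let $r$ be small, and put $h=r^k$. In the first model, $X$ is uniform on $[0,1]$ and $V=h\vartheta((X-d)/r)$. In the second, $V$ is the same and the exposure is $X+r\chi((X-d)/r)$.

The change of exposure is a diffeomorphism of $[0,1]$ with derivative in $[1/2,3/2]$. Both models therefore satisfy Assumptions 1–3, with $p=3/4$ and $g=0$, and have the required continuity and monotonicity. Their thresholds differ by $r\chi(0)$.

*Their distance.* Let $p_0,p_1$ be the two densities of $(Y,W)$, and let $n_\sigma$ be the density of $U$. Then
$$(p_1-p_0)(y,w)=r\int_{-1}^1\{n_\sigma(w-d-ru-r\chi(u))-n_\sigma(w-d-ru)\}f(y-h\vartheta(u))\,du.$$
Expanding $n_\sigma$ gives $p_1-p_0=F_1+F_2$, where $\|F_2\|_1\lesssim r^{J+2}$ and
$$F_1(y,w)=r\sum_{j=1}^J\frac{(-r)^j}{j!}\,n_\sigma^{(j)}(w-d)\int f(y-hz)\Lambda_j(dz).$$
Here $\Lambda_j$ is the image of $\{(u+\chi(u))^j-u^j\}\,du$ under $\vartheta$. By (A.4), it annihilates polynomials of degree less than $\nu$.

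The baseline alone gives $p_0(y,w)\ge f(y)\int_0^dn_\sigma(w-x)\,dx$. Each ratio $n_\sigma^{(j)}(w-d)^2/\int_0^dn_\sigma(w-x)\,dx$ is integrable in $w$. So (S$_\beta$) yields $\int F_1^2/p_0\lesssim r^4h^{2\beta-1}$.

Considering the cases $|F_2|\le|F_1|$ and $|F_2|>|F_1|$ separately gives $(\sqrt{p_1}-\sqrt{p_0})^2\le4F_1^2/p_0+2|F_2|$. Therefore
$$H^2:=\int(\sqrt{p_1}-\sqrt{p_0})^2\lesssim r^{4+k(2\beta-1)}.$$
The total variation distance between the $n$-fold products is at most $\sqrt n\,H$ (Tsybakov, 2009, Section 2.4). This is at most $1/2$ when $r$ is a small multiple of $r_n$. Every estimator then errs by at least $r\chi(0)/2$, with probability at least $1/4$, under one of the two models. □

### A.4. Proof of Theorem 4

Take $r=(\log n/n)^{1/(4+k(2\beta-1))}$, $h=r^k$ and $\delta=\{\log n/(nh)\}^{1/2}$. Then $h^{1-\beta}\delta=r^2$ and $nh\ge n^{4/(4+k)}$. Let $F$ be an even Schwartz function with $\hat F=1$ on $[-1,1]$. For a model $P$, put
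$$H_P(y)=E\big[(1,T)\,h^{-1}F((y-Y)/h)\big],$$
and let $H_n$ be the empirical version.

*The estimator.* We first show that $\|H_n-H_P\|_\infty=O_p(\delta)$. Truncation at $|U|\le10C_0\log n$ changes the sample with probability $o(1)$ and changes $H_P$ by $O(1/n)$. The truncated summands are $O(\log^3n/h)$, and their variance is $O(1/h)$ because $f$ is bounded. Bernstein's inequality on a grid of mesh $n^{-4}$ gives the bound on $|y|\le2n^2$. Since $P(|Y|>n^2)\lesssim n^{-2}$, both functions are $O(1/n)$ outside this range, with probability tending to one.

The functions $H_P$ are continuous and vanish at infinity. Hence there is a sequence of models in $\mathcal P^\circ$ whose functions are uniformly dense among those of $\mathcal P^\circ$. Let $P_*$ be the first model in the sequence that minimizes $\|H_n-H_{P_*}\|_\infty$ to within $1/n$, and let $\tilde d_n$ be its threshold. Then $\|H_P-H_{P_*}\|_\infty=O_p(\delta)$.

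*Stability.* Mark the quantities belonging to $P_*$ with a star, and put $\varphi^\circ=e^{it\tau}\hat f\,(p+\hat\kappa)$. Applying (2.1) and (3.2) to both models gives
$$(R^\circ-R_*^\circ)\varphi^\circ=(A-A_*)-R_*^\circ(\varphi-\varphi_*)+O((1+|t|)^{-\beta-3}). \tag{A.5}$$

The function $u(t)=h\omega_j(ht)/\hat f(t)$ is supported in $[-1/h,1/h]$, with $|u|\lesssim h^{1-\beta}$ and $|u'|\lesssim h^{2-\beta}$. Splitting at $|y|=h$ and using the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\int|\hat u(y)|\,dy\lesssim h^{1/2}\|u\|_2+h^{-1/2}\|u'\|_2\lesssim h^{1-\beta}.$$
Multiplying $u$ by the Fourier transform of a measure with total variation $O(1)$ preserves this bound. By Lemma 2, it therefore also holds for $h\omega_j(ht)/\varphi^\circ(t)$, and for the product of that function with $R_*^\circ$.

For any of these functions $u$, the choice of $F$ gives
$$\int u(t)\,(\varphi-\varphi_*,\ A-A_*)(t)\,dt=\int\hat u(y)\,(H_P-H_{P_*})(y)\,dy.$$
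Multiply (A.5) by $h\omega_j(ht)/\varphi^\circ(t)$ and integrate. We obtain
$$\Big|\int h\omega_j(ht)(R^\circ-R_*^\circ)\,dt\Big|\lesssim h^{1-\beta}\|H_P-H_{P_*}\|_\infty+h^2=O_p(r^2).$$
By (3.3) for both models, $a_*=a+O_p(r)$ and $(m_{h*}/m_h)\,b_*=b+O_p(r)$. Lemma 1 now gives $\tilde d_n=\Psi(a_*,b_*)=d_0+O_p(r)$. □
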